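\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax rates for adaptively-structured mixed models\\ with scheduled visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In many cohort studies, subjects enter at different ages and return at
roughly regular intervals. We study what such data reveal about a normal
mixed model with $K\geq2$ unknown smooth random-effects design functions.
If visits are punctual, neither the covariance function nor the best
predictor of a trajectory is identified, although the pooled visit times
fill an interval. We then allow independent delays, with any known
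distribution on one interval between visits, and independently missed
visits. We assume that the design functions are linearly independent on
each of three subintervals, that the number of scheduled visits exceeds a
fixed constant, and that at least one visit is attended on average. We find
the minimax rate for the covariance and for the population process, up to
constants that do not depend on the sample size, the schedule or the delay
distribution. The rate is an explicit functional of the characteristic
function of the delays, and interpolates between the known rates for a
common grid and for independent times. When the expected number of visits is
bounded, it is also the minimax excess risk for predicting individual
trajectories.
\end{abstract}

\section{Introduction}

In this paper, we determine how the timing of visits limits what can be
learned about the random-effects structure of longitudinal data. Subject
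$i=1,\ldots,d$ gives responses
\begin{equation}
\label{eq:model}
  Y_{ij}=\mu_i(x_{ij})+\epsilon_{ij},\qquad
  \mu_i(x)=f_0(x)+u_i^\T f(x),\qquad x\in[0,1],
\end{equation}
where $u_i\sim N_K(0,I_K)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$. The mean
$f_0$ and the design functions $f=(f_1,\ldots,f_K)^\T$ are unknown, and the
trajectories have covariance $C(x,y)=f(x)^\T f(y)$. This is the
adaptively-structured mixed model of \citet{Ogden}, which is closely related
to the reduced-rank model of \citet{James}. In place of a fixed spline
basis, we assume that the functions have $s$ square-integrable derivatives.

For a fixed basis and independent visit times, \citet{Ogden} proves that $C$
is estimated consistently and that fitted trajectories approach their oracle
counterparts. Two examples in that paper are sampled differently. In the
growth-curve simulation, each subject has a random first visit followed by
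equally spaced ones. In the body-fat data, visits are roughly annual and
each subject has her own time origin. Motivated by these examples, we study
the times
\begin{equation}
\label{eq:design}
  x_{ij}=h(T_i+j+\xi_{ij}),\qquad j=0,\ldots,n-1,\qquad h=1/(n+1).
\end{equation}
The entry phase $T_i$ is uniform on $[0,1]$, and the delays $\xi_{ij}$ are
independent draws from a distribution $P_\xi$ on $[0,1]$. Each visit is
attended with probability $p$, so that a subject has $m=np$ observations on
average.

We ask three questions. Our answers apply when $K\geq2$, $m\geq1$ and $n$ is
at least a fixed constant, under the conditions in
Section~\ref{sec:conditions}.
\begin{enumerate}
\item \emph{Identification.} Do the data determine the covariance? They do
  if and only if
  \[
    \lambda_k=1-\bigl|E\exp(2\pi\mathrm ik\xi)\bigr|^2
  \]
  is positive for every integer $k\geq1$. Punctual visits fail this
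  condition.
\item \emph{Population-level accuracy.} How well can the covariance be
  estimated? Its minimax integrated squared error is of order
  \begin{equation}
  \label{eq:rate}
    r=d^{-1}+(md)^{-2s/(2s+1)}+(nN_*)^{-2s},
  \end{equation}
  where, with $1/0=\infty$,
  \[
    S_N=\sum_{k=1}^N\lambda_k^{-1},\qquad
    N_*=\min\{N\geq1:(nN)^{2s}S_N\geq md\}.
  \]
  The upper and lower bounds match without logarithmic factors, uniformly
  in $d$, $n$, $p$ and $P_\xi$.
\item \emph{Individual-level accuracy.} What does it cost to predict a
  trajectory without knowing the population structure? For bounded $m$, the
  minimax excess risk over the oracle is again of order $r$.
\end{enumerate}

For instance, if the delays are uniform on $[0,\tau]$, then
\begin{equation}
\label{eq:jitter}
  r\asymp\frac1d+(md)^{-2s/(2s+1)}
  +\min\Bigl(n^{-2s},\frac1{md\tau^2}\Bigr).
\end{equation}
At $\tau=1$ this is the familiar rate for independent times. At $\tau=0$ and
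$p=1$ it is $d^{-1}+n^{-2s}$, the rate for a grid shared by all subjects.
Thus staggered entry alone does not improve the worst-case order of error
for the covariance, even though it gives the mean the full benefit of
independent sampling. The improvement comes from departures from the
schedule.

\section{Background}

\subsection{Existing rates assume independent times or a common grid}

\citet{CaiYuan11} found the rates $d^{-1}+(md)^{-2s/(2s+1)}$ and
$d^{-1}+n^{-2s}$ for the mean function under independent times and a common
grid, respectively. Work on covariances and principal components largely
follows the same division. Independent times are treated by \citet{Yao},
\citet{Hall}, \citet{CaiYuan10}, \citet{Gupta} and \citet{YanYao}, and, for
reduced-rank spline fits, by \citet{PaulPeng} and \citet{He}. Common grids
are treated by \citet{Berger} and \citet{Bourarach}.

Neither theory covers \eqref{eq:design}. The pooled times have constant
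density on $[h,1-h]$, but within-subject pairs may concentrate on or near
the lines $x-y\in h\mathbb Z$. We know of no earlier minimax theory for the
covariance or the trajectories under such a design.

\subsection{Methods for fragments use a band around the diagonal}

When follow-up is short, the covariance is observed only near the diagonal.
\citet{Descary} complete it using finite rank and analyticity. The work
closest to ours is that of \citet{ZhangChen}, who factorize overlapping
blocks of a covariance matrix and align the factors by rotations. Their
subjects are observed on parts of a common grid, and neighbouring blocks
share enough grid points to determine each relative rotation. Under
\eqref{eq:design} there is a continuum of phases, each with its own unknown
rotation, and the information linking them can be arbitrarily weak.

\subsection{Related phenomena occur in other problems}

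Aliasing under jittered sampling of a stationary process was studied by
\citet{Shapiro}. In ptychography, regular scans create periodic ambiguities
which perturbed scans remove \citep{Fannjiang}. \citet{Johnstone} showed
that Diophantine approximation can govern rates in linear inverse problems,
and \citet{Abbe} showed that recovery of rotations on a grid depends sharply
on its dimension. Both effects have counterparts in
Corollary~\ref{cor:examples}(c). The additional difficulty here is that the
inverse problem is nonlinear. We avoid linearization by using an exact
identity, which allows us to treat every delay distribution at once.

\section{Estimation from scheduled visits}
\label{sec:method}

\subsection{Find the rotations that the data cannot detect}

Replacing $f$ by $Of$, for a constant orthogonal matrix $O$, changes nothing
of interest. Scheduled visits allow a much larger ambiguity.

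\begin{lemma}
\label{lem:invariance}
Suppose that $\lambda_k=0$ for some $k\geq1$, and let $O(\cdot)$ be an
orthogonal-matrix-valued function with period $h/k$. For every $n$ and $p$,
replacing $f(x)$ by $O(x)f(x)$ leaves the distribution of the data
unchanged.
\end{lemma}

The covariance becomes $f(x)^\T O(x)^\T O(y)f(y)$, which generally differs
from $C(x,y)$ at lags that are never observed. The lemma applies with $k=1$
to the growth-curve design of \citet{Ogden}. A spline basis and a smoothing
penalty may favour one of the rotated versions of $f$, but the likelihood
cannot distinguish between them.

\subsection{Impose regularity conditions}
\label{sec:conditions}

Fix integers $K,s\geq1$, constants $L>1$ and $\kappa>0$, and disjoint closed
intervals $B_1,B_2,B_3\subset(0,1)$. Write $H^s$ for the Sobolev space of
order $s$ on $[0,1]$.

\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
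\item \emph{Scheduled design.}\label{ass:design}
  The times satisfy \eqref{eq:design}, and visit $j$ is attended when
  $Z_{ij}=1$, where $Z_{ij}\sim\mathrm{Bernoulli}(p)$ and $m=np\geq1$. All
  of $T_i$, $\xi_{ij}$, $Z_{ij}$, $u_i$ and $\epsilon_{ij}$ are independent.
  We observe $T_i$, the $Z_{ij}$, and $(\xi_{ij},Y_{ij})$ at attended
  visits. Both $p$ and $P_\xi$ are known.
\item \emph{Smoothness.}\label{ass:smooth}
  We have $\|f_0\|_{H^s}\leq L$, $\|f\|_{H^s}\leq L$ and
  $L^{-1}\leq\sigma^2\leq L$.
\item \emph{Full rank on three intervals.}\label{ass:rank}
  For $\nu=1,2,3$, we have $\int_{B_\nu}ff^\T\succeq\kappa I_K$.
\end{enumerate}

Let $\Theta$ be the set of $\theta=(f_0,f,\sigma^2)$ satisfying
Assumptions~\ref{ass:smooth} and \ref{ass:rank}. We call $\theta$
\emph{interior} if the inequalities involving $f$ are strict.
Assumption~\ref{ass:rank} resembles the condition of \citet{Anderson} in
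factor analysis. It holds for some $\kappa>0$ whenever $f_1,\ldots,f_K$ are
analytic and linearly independent. No gaps between the non-zero eigenvalues
of $C$ are needed. If only the visit times are recorded, the remaining
design variables can be simulated from their conditional distribution, which
is free of $\theta$.

\subsection{Choose test functions that isolate the rotations}

We omit $i$ when describing a generic subject. The measure
$\rho=h\sum_{j=0}^{n-1}\operatorname{law}(x_j)$ has density
$\operatorname{pr}(x/h-n\leq\xi\leq x/h)$. This is at most one, and equals
one on $\mathcal J=[h,1-h]$. We measure errors on $\mathcal J$.

Set $N=N_*-1$ and $q=\lceil(md)^{1/(2s+1)}\rceil$, and note that
$\lambda_k>0$ for $1\leq k\leq N$. Divide $[0,1]$ into $q$ equal cells. On
each cell of positive $\rho$-measure, choose an $L^2(\rho)$-orthonormal
basis of the polynomials of degree less than $s$, extended by zero. Let
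$\mathcal B$ be the union of these bases.

A \emph{test function} is a vector $\psi=(\psi_0,\ldots,\psi_{n-1})$ in
which $\psi_j$ is a function of $(T,\xi_j)$. Write
$e_k(t)=\exp(-2\pi\mathrm ikt)$. Our collection $\Psi$ consists of the
constant $\psi_j=1$, the functions $\psi_j=b(x_j)$ for $b\in\mathcal B$, and
\begin{equation}
\label{eq:test}
  \psi_j=\lambda_k^{-1}e_k(T)\{e_k(\xi_j)-Ee_k(\xi)\},\qquad k=1,\ldots,N.
\end{equation}
The last group has mean zero given the entry phase. It therefore extracts
information from the delays alone.

\subsection{Define a minimum-distance estimate}

Give $\mathcal H=H^1$ the squared norm $|a(0)|^2+\int|a'|^2$. Its
reproducing kernel is $G_x(t)=1+\min(x,t)$, with $\|G_x\|^2\leq2$ and
$\|G_x-G_y\|^2=|x-y|$. For
$c=(c_1,c_2)\in\{(1,0),(0,1),(1,1)\}$, define
\[
  \hat M_{\psi,c}=\frac1d\sum_{i=1}^d\frac{h^2}{p^2}\sum_{j\neq l}
  Z_{ij}Z_{il}\,\psi_j(T_i,\xi_{ij})\,Y_{ij}^{c_1}Y_{il}^{c_2}\;
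  G_{x_{ij}}\otimes G_{x_{il}},
\]
an element of the complex Hilbert space $\mathcal H\otimes\mathcal H$. Its
expectation $M_{\psi,c}(\theta)$ is a known function of $(f_0,f)$. We take
$(\hat f_0,\hat f)$ to minimize
\[
  \Gamma(\theta)=\sum_{\psi\in\Psi}\sum_c
  \|\hat M_{\psi,c}-M_{\psi,c}(\theta)\|^2
\]
over $\Theta$. A measurable minimizer exists, because $\Theta$ is compact
and $\Gamma$ is continuous in the uniform norm. Hilbert-space moment
criteria of this general kind are used by \citet{Carrasco} and
\citet{Muandet}.

We put $\hat C(x,y)=\hat f(x)^\T\hat f(y)$, and let $\hat\sigma^2$ be the
point of $[L^{-1},L]$ nearest to
\begin{equation}
\label{eq:sigma}
  \frac1{nh}\Bigl\{\frac h{pd}\sum_{i,j}Z_{ij}Y_{ij}^2
  -\int(\hat f_0^2+|\hat f|^2)\,d\rho\Bigr\}.
\end{equation}

\subsection{Estimate the individual trajectories}

Let subject $i$ have $n_i$ attended visits, with times $x_i$ and responses
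$Y_i$. Let $F_f$ be the $K\times n_i$ matrix of values of $f$ at these
times, and let $\Sigma_f=\sigma^2I+F_f^\T F_f$. The oracle predictor is the
conditional mean
\begin{equation}
\label{eq:oracle}
  \mu_i^{\mathrm{or}}(t)=f_0(t)+\{Y_i-f_0(x_i)\}^\T\Sigma_f^{-1}F_f^\T f(t),
\end{equation}
which is $f_0(t)$ if $n_i=0$. We obtain $\hat\mu_i$ by substituting
estimates computed from the other $d-1$ subjects, with $N$ and $q$
unchanged.

\section{Minimax theory}

\subsection{Introduction}

Throughout, $d\geq2$ and $n\geq n_0$. The constant $n_0$ is specified in
Appendix~\ref{app:prelim}. It and the constants implied by $\lesssim$,
$\gtrsim$ and $\asymp$ depend only on $K$, $s$, $L$, $\kappa$ and the
$B_\nu$, unless stated otherwise. In particular, $n$, $p$ and $P_\xi$ may
vary with $d$.

Our lower bounds are local. For an interior point $\theta^\circ$ and
$\eta_0>0$, let
\[
  \Theta^\circ=\{\theta\in\Theta:f_0=f_0^\circ,\ \sigma=\sigma^\circ,\
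  \|f-f^\circ\|_{H^s}\leq\eta_0\}.
\]
Constants in the lower bounds may also depend on $\theta^\circ$ and
$\eta_0$. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Results at population level}

Let $\mathbb P_\theta$ be the law of $\mu_i$ in $L^2(\mathcal J)$, and let
$W_2$ be the 2-Wasserstein distance, which is the population-level criterion
in the simulations of \citet{Ogden}.

\begin{theorem}
\label{thm:pop}
Suppose that Assumptions~\ref{ass:design}--\ref{ass:rank} hold and
$n\geq n_0$. Let $r$ be given by \eqref{eq:rate}.
\begin{enumerate}[label=(\roman*)]
\item The estimator of Section~\ref{sec:method} satisfies
\[
  \sup_{\theta\in\Theta}E_\theta\Bigl\{\int_{\mathcal J^2}(\hat C-C)^2
  +W_2^2(\mathbb P_{\hat\theta},\mathbb P_\theta)\Bigr\}\lesssim r.
\]
\item If $K\geq2$, then for every interior $\theta^\circ$ and every
$\eta_0>0$,
\[
  \inf_{\tilde C}\sup_{\theta\in\Theta^\circ}
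  E_\theta\int_{\mathcal J^2}(\tilde C-C)^2\gtrsim r,\qquad
  \inf_{\tilde{\mathbb P}}\sup_{\theta\in\Theta^\circ}
  E_\theta W_2^2(\tilde{\mathbb P},\mathbb P_\theta)\gtrsim r,
\]
where the infima are over all estimators.
\item There is an estimator $\tilde f_0$ of the mean for which
\[
  \sup_{\theta\in\Theta}E_\theta\int_{\mathcal J}(\tilde f_0-f_0)^2
  \lesssim d^{-1}+(md)^{-2s/(2s+1)}.
\]
\end{enumerate}
\end{theorem}

By part (iii), the last term of $r$ is entirely a cost of learning the
random-effects design.

\subsection{Results at individual level}

Subjects are independent, so $\mu_i^{\mathrm{or}}$ is also the conditional
mean of $\mu_i$ given all the data. The excess risk of any predictor
$\tilde\mu_i$ is therefore
\[
  \mathcal R_\theta(\tilde\mu_i)
  =E_\theta\int_{\mathcal J}(\tilde\mu_i-\mu_i)^2
  -E_\theta\int_{\mathcal J}(\mu_i^{\mathrm{or}}-\mu_i)^2
  =E_\theta\int_{\mathcal J}(\tilde\mu_i-\mu_i^{\mathrm{or}})^2 .
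\]

\begin{theorem}
\label{thm:traj}
Suppose that Assumptions~\ref{ass:design}--\ref{ass:rank} hold, $n\geq n_0$,
$K\geq2$ and $m\leq m_{\max}$. For each $i$, every interior $\theta^\circ$
and every $\eta_0>0$,
\[
  r\lesssim\inf_{\tilde\mu_i}\sup_{\theta\in\Theta^\circ}
  \mathcal R_\theta(\tilde\mu_i)
  \leq\sup_{\theta\in\Theta}\mathcal R_\theta(\hat\mu_i)\lesssim r,
\]
where the constants may also depend on $m_{\max}$.
\end{theorem}

\section{Application to particular visit schedules}

The first consequence concerns a fixed design. The equality $\lambda_k=0$
holds exactly when $P_\xi$ is concentrated on a translate of
$k^{-1}\mathbb Z$.

\begin{corollary}
\label{cor:ident}
Under Assumptions~\ref{ass:design}--\ref{ass:rank}, fix $K\geq2$,
$n\geq n_0$, $p$ and $P_\xi$. If $\lambda_k>0$ for all $k\geq1$, then the
risks in Theorems~\ref{thm:pop}(i) and \ref{thm:traj} tend to zero as
$d\to\infty$. Otherwise, for every interior $\theta^\circ$ and $\eta_0>0$,
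some $\theta\in\Theta^\circ$ gives the same distribution of the data as
$\theta^\circ$, but a different covariance on $\mathcal J^2$ and a different
oracle predictor.
\end{corollary}

The second consequence evaluates the rate for three kinds of delay. For
$z\in\mathbb R^\ell$, let $\|z\|_{\mathbb Z}$ be its distance from
$\mathbb Z^\ell$ in the maximum norm. The vector $z$ is \emph{badly
approximable} if $\inf_{k\geq1}k^{1/\ell}\|kz\|_{\mathbb Z}>0$. Such vectors
exist for every $\ell$ \citep{Schmidt}; for $\ell=1$, an example is
$\sqrt2-1$.

\begin{corollary}
\label{cor:examples}
The rate \eqref{eq:rate} takes the following forms.
\begin{enumerate}[label=(\alph*)]
\item \emph{Roughly regular visits.} If $\xi$ is uniform on $[0,\tau]$, with
  $0\leq\tau\leq1$, then \eqref{eq:jitter} holds. No delay distribution with
  standard deviation at most $\tau$ gives a rate of smaller order.
\item \emph{Occasional rescheduling.} If $\xi$ is uniform on $[0,1]$ with
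  probability $p_0$ and is zero otherwise, then
  \[
    r\asymp d^{-1}+(md)^{-2s/(2s+1)}
    +\min\{n^{-2s},(np_0md)^{-2s/(2s+1)}\}.
  \]
\item \emph{Finitely many delays.} Fix $n$ and $p$, and let $\xi$ be uniform
  on $\{0,z_1,\ldots,z_\ell\}$, where $z\in(0,1)^\ell$ is badly
  approximable. With constants that may also depend on $n$, $p$ and $z$,
  \[
    r\asymp
    \begin{cases}
      d^{-s/(s+1)}, & \ell=1,\\
      (d^{-1}\log d)^{2s/(2s+1)}, & \ell=2,\\
      d^{-2s/(2s+1)}, & \ell\geq3.
    \end{cases}
  \]
  No other $z\in(0,1)^\ell$ gives a rate of smaller order.
\end{enumerate}
\end{corollary}

For fixed $n$ and $p$, part (a) shows that uniformly consistent estimation
is possible if and only if $d\tau^2\to\infty$. The rate for independent
times is attained if and only if $\tau\gtrsim d^{-1/(4s+2)}$. At that
threshold, the observed pairs lie in strips whose total area tends to zero,
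yet the low-rank structure recovers the rest of the covariance with no loss
of order. By part (b), when $p=1$ it is also enough to reschedule one visit
per subject on average.

\section{Discussion}

The distribution of the pooled visit times does not show whether a study can
identify its random-effects structure. That depends on how each subject's
visits deviate from a regular schedule. Such deviations are worth recording,
and can be introduced deliberately. The cost of punctuality is at most of
order $n^{-2s}$, so it matters most in large cohorts with widely spaced
visits.

Our estimator is designed to establish the rate. It uses the smoothness, the
rank and the delay distribution, and it requires non-convex optimization. We
have not shown that the penalized likelihood of \citet{Ogden} attains $r$.
The rates for $n<n_0$, where Lemma~\ref{lem:invariance} still applies, and
the individual-level rate for unbounded $m$ also remain open.

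\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:invariance}}

\begin{proof}
If $\lambda_k=0$, then $e_k(\xi)$ is almost surely constant. The visit times
of a subject then differ by multiples of $h/k$, so $O(x_{ij})$ does not
depend on $j$. The conditional mean and covariance of the normal vector
$Y_i$ are therefore unchanged.
\end{proof}

\subsection{Lattice averages and the choice of $n_0$}
\label{app:prelim}

We write $|\cdot|$ for Euclidean and Frobenius norms, and call a function
\emph{regular} if its $H^s$ norm is $\lesssim1$. Regular functions are
uniformly bounded and uniformly H\"older continuous with exponent $1/2$.
Products of regular functions are regular, as is the reciprocal of a regular
function bounded away from zero. Since $\rho$ has density at most one,
Taylor approximation on each cell gives, for regular $a$,
\begin{equation}
\label{eq:approx}
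  \int|a|^2\,d\rho\lesssim
  \sum_{b\in\mathcal B}\Bigl|\int ab\,d\rho\Bigr|^2+q^{-2s}.
\end{equation}

For a function $a$ with compact support in $(0,1)$, define the $h$-periodic
function
\[
  \av a(x)=h\sum_{j\in\mathbb Z}a(x+jh).
\]
Factors with period $h$ may be taken outside this average. Because $1/h$ is
an integer and the sum has at most $1/h$ non-zero terms,
\begin{equation}
\label{eq:average}
  \int_0^1\av a=\int_0^1a,\qquad
  \int_0^1|\av a|^2\leq\int_0^1|a|^2,\qquad
  \Bigl|\av a-\int_0^1a\Bigr|\leq h\int_0^1|a'|.
\end{equation}
The second relation is the Cauchy--Schwarz inequality, and the third is the
error bound for a Riemann sum. Applying the second to derivatives shows that
$\av a$ is regular whenever $a$ is.

Fix smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ and
disjoint compact supports in $(0,1)$, such that $\chi_\nu=1$ on $B_\nu$. Fix
a smooth $\zeta$ that is zero on a neighbourhood of the support of $\chi_1$,
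and one on a neighbourhood of the supports of $\chi_2$ and $\chi_3$. Choose
$n_0\geq2$ so that the following hold for $n\geq n_0$. Each $\chi_\nu$ is
supported in $(h,1-h)$. In each of the pairs $(\chi_1,\chi_2)$,
$(\chi_2,\chi_3)$, $(\zeta,\chi_1)$ and $(1-\zeta,\chi_2)$, the supports are
more than $h$ apart. Finally,
\begin{equation}
\label{eq:gram}
  \av{\chi_\nu ff^\T}\succeq\tfrac12\kappa I_K,\qquad
  \nu=1,2,3,\quad\theta\in\Theta,
\end{equation}
which can be arranged by \eqref{eq:average} and Assumption~\ref{ass:rank}.

\subsection{Proof of the upper bounds in Theorem~\ref{thm:pop}}

We first show that the moments determine $f$ up to a single rotation, with
an explicit error.

\begin{lemma}
\label{lem:stability}
Let $\theta,\theta'\in\Theta$ have functions $(f_0,f)$ and $(g_0,g)$, and
put
\[
  \mathcal D^2=\sum_{\psi,c}\|M_{\psi,c}(\theta')-M_{\psi,c}(\theta)\|^2,
  \qquad
  \mathcal E^2=\mathcal D^2+q^{-2s}+(nN_*)^{-2s}.
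\]
There is an orthogonal matrix $O$ such that
\[
  \int\{(g_0-f_0)^2+|g-Of|^2\}\,d\rho\lesssim\mathcal E^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.}
For $j\neq l$, the conditional mean of $Y_j^{c_1}Y_l^{c_2}$ given the design
is $f_0(x_j)$, $f_0(x_l)$ or $f_0(x_j)f_0(x_l)+C(x_j,x_l)$. Write
$D_c(x_j,x_l)$ for its value under $\theta'$ minus its value under $\theta$.
By the reproducing property, for real $a,\tilde a\in\mathcal H$,
\begin{equation}
\label{eq:reproduce}
  \sum_{\psi\in\Psi}\Bigl|E\,h^2\sum_{j\neq l}
  \psi_j\,a(x_j)D_c(x_j,x_l)\tilde a(x_l)\Bigr|^2
  \leq\|a\|_{\mathcal H}^2\|\tilde a\|_{\mathcal H}^2\,\mathcal D^2.
\end{equation}
Take $c=(1,0)$, $a=\tilde a=1$ and $\psi_j=b(x_j)$. The expectation is then
$(n-1)h\int(g_0-f_0)b\,d\rho$, where $(n-1)h\geq1/3$. Thus
\eqref{eq:approx} gives the required bound for $g_0-f_0$.

Let $\Delta(x,y)=g(x)^\T g(y)-f(x)^\T f(y)$. For regular scalar- or
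vector-valued $a$ and $\tilde a$, define
\[
  \Lambda_\psi(a,\tilde a)=E\,h^2\sum_{j\neq l}
  \psi_j\,a(x_j)\Delta(x_j,x_l)\tilde a(x_l)^\T .
\]
We have
$\Delta(x,y)=D_{(1,1)}(x,y)-D_{(1,0)}(x,y)g_0(y)-f_0(x)D_{(0,1)}(x,y)$.
Applying \eqref{eq:reproduce} to each term and each entry gives
\begin{equation}
\label{eq:control}
  \sum_{\psi\in\Psi}|\Lambda_\psi(a,\tilde a)|^2\lesssim\mathcal D^2.
\end{equation}

Let $\xi,\xi'$ be independent delays, independent of $T$, and put
$U=h(T+\xi)$, $V=h(T+\xi')$ and $U_j=U+jh$. Both $U$ and $V$ are uniform
modulo $h$. Each term of $\Lambda_\psi$ involves only two delays, so we may
replace $(\xi_j,\xi_l)$ by $(\xi,\xi')$ in every term. Suppose that the
supports of $a$ and $\tilde a$ are more than $h$ apart, and that $\tilde a$
is supported in $(h,1-h)$. As $|U-V|\leq h$, we may then add the terms with
$j=l$, which vanish. As $0\leq V\leq2h$, we may also extend the sum over $l$
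to $\mathbb Z$. Hence
\begin{equation}
\label{eq:master}
  \Lambda_\psi(a,\tilde a)=E\,h\sum_{j=0}^{n-1}\psi_j(T,\xi)\,a(U_j)
  \bigl\{g(U_j)^\T\av{g\tilde a^\T}(V)
  -f(U_j)^\T\av{f\tilde a^\T}(V)\bigr\}.
\end{equation}
If $a$ is also supported in $(h,1-h)$ and $\psi_j(T,\xi)$ does not depend on
$j$, the sum over $j$ is likewise a lattice average at $U$.

We apply \eqref{eq:master} using
\[
  \alpha_\nu=\chi_\nu\av{\chi_\nu gg^\T}^{-1}g,\qquad
  \beta_\nu=\chi_\nu\av{\chi_\nu ff^\T}^{-1}f,\qquad
  A_\nu=\av{\alpha_\nu f^\T}.
\]
By \eqref{eq:gram}, all of these are regular. The matrix function $A_\nu$
has period $h$, and $\av{\alpha_\nu g^\T}=\av{\beta_\nu f^\T}=I_K$.

\medskip\noindent\emph{Step 2: $A_1$ is nearly constant.}
Let $\hat A_k=\int_0^1e_k(t)A_1(ht)\,dt$. For the $k$th test function in
\eqref{eq:test}, identity \eqref{eq:master} becomes
\[
  \Lambda_\psi(\alpha_1,\beta_2)=\lambda_k^{-1}
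  E\bigl[e_k(T)\{e_k(\xi)-Ee_k(\xi)\}
  \{\av{g\beta_2^\T}(V)-A_1(U)\}\bigr].
\]
The term involving $V$ has expectation zero, since $\xi$ is independent of
$(T,V)$. By periodicity,
$E\{e_k(T)A_1(U)\mid\xi\}=\overline{e_k(\xi)}\,\hat A_k$. Moreover,
\[
  E\bigl[\{e_k(\xi)-Ee_k(\xi)\}\overline{e_k(\xi)}\bigr]=\lambda_k .
\]
Therefore $\Lambda_\psi(\alpha_1,\beta_2)=-\hat A_k$, and
\eqref{eq:control} gives $\sum_{k=1}^N|\hat A_k|^2\lesssim\mathcal D^2$.
Regularity gives $\sum_k(k/h)^{2s}|\hat A_k|^2\lesssim1$, so frequencies
$|k|\geq N_*$ contribute $\lesssim(nN_*)^{-2s}$. Since $A_1$ is real,
Parseval's identity yields
\begin{equation}
\label{eq:constant}
  \int_0^1|A_1-\hat A_0|^2\lesssim\mathcal E^2 .
\end{equation}

\medskip\noindent\emph{Step 3: a nearly constant $A_\nu$ relates $g$ to
$f$.}
Let $(\nu,a)$ be $(1,\zeta)$ or $(2,1-\zeta)$. We claim that, for any
constant matrix $Q$ with $|Q|\lesssim1$,
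\begin{equation}
\label{eq:transfer}
  \int a^2|g-Qf|^2\,d\rho\lesssim\mathcal E^2+\int_0^1|A_\nu-Q|^2 .
\end{equation}
For $\psi_j=b(x_j)$, transposing \eqref{eq:master} gives
\[
  \int ba\,(g-Qf)\,d\rho=\Lambda_\psi(a,\alpha_\nu)^\T
  +E\,h\sum_{j=0}^{n-1}b(U_j)a(U_j)\{A_\nu(V)-Q\}f(U_j).
\]
The functions $b(U_j)$, $b\in\mathcal B$, are orthonormal for the measure
$E\,h\sum_j$. By Bessel's inequality, the squared norms of the last term sum
over $b$ to at most a constant times
$E|A_\nu(V)-Q|^2=\int_0^1|A_\nu-Q|^2$. Now \eqref{eq:control} and
\eqref{eq:approx} prove \eqref{eq:transfer}. In particular, by
\eqref{eq:constant},
\begin{equation}
\label{eq:right}
  \int\zeta^2|g-\hat A_0f|^2\,d\rho\lesssim\mathcal E^2 .
\end{equation}

\medskip\noindent\emph{Step 4: $\hat A_0$ is nearly orthogonal.}
For the constant test function,
\[
  \Lambda_\psi(\beta_2,\beta_3)
  =E\{\av{g\beta_2^\T}(U)^\T\av{g\beta_3^\T}(V)\}-I_K .
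\]
For $\nu=2,3$, we have
$\av{g\beta_\nu^\T}-\hat A_0=\av{(g-\hat A_0f)\beta_\nu^\T}$. On the support
of $\beta_\nu$, both $\zeta$ and the density of $\rho$ equal one. By
\eqref{eq:average} and \eqref{eq:right}, this difference has $L^2$ norm
$\lesssim\mathcal E$. All factors are bounded, so \eqref{eq:control} gives
$|\hat A_0^\T\hat A_0-I_K|\lesssim\mathcal E$. Replace the singular values
of $\hat A_0$ by ones to obtain an orthogonal matrix $O$. Since
$|t-1|\leq|t^2-1|$ for $t\geq0$, we have $|\hat A_0-O|\lesssim\mathcal E$.
Thus \eqref{eq:right} holds with $O$ in place of $\hat A_0$.

Finally, $A_2-O=\av{\alpha_2(Of-g)^\T}O$, which has $L^2$ norm
$\lesssim\mathcal E$ by the same reasoning. Applying \eqref{eq:transfer}
with $(\nu,a)=(2,1-\zeta)$ and $Q=O$ gives
$\int(1-\zeta)^2|g-Of|^2\,d\rho\lesssim\mathcal E^2$. The result follows
because $\zeta^2+(1-\zeta)^2\geq1/2$.
\end{proof}

\begin{lemma}
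\label{lem:variance}
For every $\theta\in\Theta$, we have
$E_\theta\Gamma(\theta)\lesssim d^{-1}+(q+S_N)/(md)$, where $S_0=0$.
\end{lemma}

\begin{proof}
The statistic $\hat M_{\psi,c}$ averages $d$ independent copies of
$\sum_{j\neq l}v_j\otimes w_l$, where
\[
  v_j=(h/p)Z_j\psi_jY_j^{c_1}G_{x_j},\qquad
  w_l=(h/p)Z_lY_l^{c_2}G_{x_l}.
\]
Write $E'$ for expectation given $(T,u)$. Under this conditioning the pairs
$(v_j,w_j)$ are independent. We use the random-partition form of decoupling
\citep[Section~6.1]{Vershynin}. If $\mathcal S$ is a uniformly chosen subset
of $\{0,\ldots,n-1\}$, then
\[
  \sum_{j\neq l}v_j\otimes w_l=4E_{\mathcal S}
  \Bigl(\sum_{j\in\mathcal S}v_j\Bigr)\otimes
  \Bigl(\sum_{l\notin\mathcal S}w_l\Bigr).
\]
Jensen's inequality and conditional independence give
\[
  E'\Bigl\|\sum_{j\neq l}v_j\otimes w_l\Bigr\|^2
  \leq16\,\mathcal V(v)\mathcal V(w),\qquad
  \mathcal V(v)=\Bigl(\sum_j\|E'v_j\|\Bigr)^2+\sum_jE'\|v_j\|^2 .
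\]
Put $\bar u=1+|u|^2$. Since $nh\leq1$ and $h\leq h/p\leq1/m\leq1$, we have
$\mathcal V(w)\lesssim\bar u$. For the constant test function, likewise
$\mathcal V(v)\lesssim\bar u$.

Suppose that $\psi_j=b(x_j)$. Given $T$, at most $(qh)^{-1}+2$ indices $j$
can have $x_j$ in the cell that supports $b$. The Cauchy--Schwarz inequality
gives
\begin{equation}
\label{eq:cell}
  \mathcal V(v)\lesssim\bar u\,(q^{-1}+m^{-1})\;h\sum_jE\{b(x_j)^2\mid T\}.
\end{equation}
The expectation of $h\sum_jE\{b(x_j)^2\mid T\}$ is $\int b^2\,d\rho=1$.

Suppose instead that $\psi$ is given by \eqref{eq:test}. Then $E'\psi_j=0$
and $E'|\psi_j|^2=1/\lambda_k$, so
$\sum_jE'\|v_j\|^2\lesssim\bar u/(m\lambda_k)$. With $t_j=h(T+j)$,
\[
  E'v_j=hE'\bigl[\psi_j\{\mu(x_j)^{c_1}G_{x_j}
  -\mu(t_j)^{c_1}G_{t_j}\}\bigr].
\]
As $|x_j-t_j|\leq h$, H\"older continuity bounds the norm of the term in
braces by a constant times $(\bar uh)^{1/2}$. Hence
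$(\sum_j\|E'v_j\|)^2\lesssim\bar uh/\lambda_k$, and
$\mathcal V(v)\lesssim\bar u/(m\lambda_k)$.

Now take expectations, using $E\bar u^2\lesssim1$ and the independence of
$u$ and $T$. Summing over $\Psi$, with $|\mathcal B|\leq sq$, gives the
result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(i) and (iii)]
Apply Lemma~\ref{lem:stability} with $\theta'=\hat\theta$. The triangle
inequality gives
$\mathcal D\leq\Gamma(\hat\theta)^{1/2}+\Gamma(\theta)^{1/2}
\leq2\Gamma(\theta)^{1/2}$. If $N\geq1$, the minimality of $N_*$ gives
$S_N/(md)<(nN)^{-2s}\leq4^s(nN_*)^{-2s}$, and otherwise $S_N=0$. By
Lemma~\ref{lem:variance} and the choice of $q$,
\begin{equation}
\label{eq:upper}
  E_\theta\min_O\int\{(\hat f_0-f_0)^2+|\hat f-Of|^2\}\,d\rho\lesssim r .
\end{equation}
We have $|\hat C-C|(x,y)\lesssim|\hat f-Of|(x)+|\hat f-Of|(y)$. Coupling
$f_0+u^\T Of$ with $\hat f_0+u^\T\hat f$ bounds $W_2^2$ by the integral in
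\eqref{eq:upper}. This proves (i).

For (iii), estimate each coefficient $\int f_0b\,d\rho$ by
$h(pd)^{-1}\sum_{i,j}Z_{ij}b(x_{ij})Y_{ij}$. This is unbiased, and the
argument for \eqref{eq:cell} bounds its variance by a constant times
$d^{-1}(q^{-1}+m^{-1})$. The resulting series estimator has $L^2(\rho)$ risk
$\lesssim d^{-1}+q/(md)+q^{-2s}$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:pop}}

Parameters in $\Theta^\circ$ are indexed by $f$ alone. For two such
parameters $f$ and $g$, let $f^\perp$ be the residual after projecting each
component of $f$ onto the span of $g_1,\ldots,g_K$ in $L^2(\mathcal J)$. Put
\[
  \operatorname{sep}(f,g)^2=\int_{\mathcal J}|f^\perp|^2
  =\min_{Q\in\mathbb R^{K\times K}}\int_{\mathcal J}|f-Qg|^2 .
\]

\begin{lemma}
\label{lem:sep}
For parameters $f,g$ in $\Theta^\circ$,
\[
  W_2^2(\mathbb P_f,\mathbb P_g)\gtrsim\int_{\mathcal J^2}(C_f-C_g)^2
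  \geq\kappa\operatorname{sep}(f,g)^2 .
\]
For any orthogonal matrix $O_T$ depending only on $T$, the Kullback--Leibler
divergence between the two distributions of the data is at most
\begin{equation}
\label{eq:KL}
  \frac{dp}{2\sigma^2}\sum_{j=0}^{n-1}E|f(x_j)-O_Tg(x_j)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Removing from $C_f-C_g$ its projection onto the span of $g$ in the first
argument leaves $f^\perp(x)^\T f(y)$. Assumption~\ref{ass:rank} then gives
the second inequality. For any coupling $(X,X')$ of the two processes after
subtracting their common mean,
$C_f-C_g=E\{(X-X')\otimes X+X'\otimes(X-X')\}$. The Cauchy--Schwarz
inequality gives the first inequality.

Under $g$, a subject's responses can be generated as
$f_0(x_j)+u^\T O_Tg(x_j)+\epsilon_j$. Revealing $u$ under both parameters
can only increase the divergence. The conditional distributions are then
normal with covariance $\sigma^2I$, and averaging their divergence gives
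\eqref{eq:KL}.
\end{proof}

We use Assouad's method \citep[Section~2.7]{Tsybakov} in the following form.
Consider parameters $f^\omega$ indexed by finite sign vectors $\omega$, and
weights $a_k\geq0$. Suppose that the divergence is at most $1/2$ whenever
$\omega$ and $\omega'$ differ in one coordinate. Suppose also that the
squared distance between any two targets, in some pseudometric, is at least
a constant times
\[
  H(\omega,\omega')=\sum_ka_k^2\,1(\omega_k\neq\omega_k').
\]
Then the minimax squared error is $\gtrsim\sum_ka_k^2$. Indeed, let
$\hat\omega$ index the target nearest to a given estimate. By the triangle
inequality, the squared error is $\gtrsim H(\hat\omega,\omega)$. By
Pinsker's inequality, each coordinate of $\hat\omega$ is wrong with
probability at least $1/4$ when $\omega$ is uniform.

\begin{proof}[Proof of Theorem~\ref{thm:pop}(ii)]
We construct one family for each term of $r$. In each, $\eta>0$ is a
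sufficiently small constant, independent of $d$ and of the design.

\medskip\noindent\emph{Periodic rotations.}
Choose $a_1,\ldots,a_{N_*}\geq0$ such that
\[
  \sum_ka_k^2=(nN_*)^{-2s},\qquad a_k^2\lambda_k\leq(md)^{-1}.
\]
If $S_{N_*}<\infty$, we can take
$a_k^2=(nN_*)^{-2s}/(\lambda_kS_{N_*})$. Otherwise we put all the weight on
an index with $\lambda_k=0$. Let $R(t)$ rotate the first two coordinates of
$\mathbb R^K$ through angle $t$, and set
\[
  \varphi_\omega(x)=\eta\sum_{k=1}^{N_*}\omega_ka_k\cos(2\pi kx/h),\qquad
  f^\omega=R(\varphi_\omega)f^\circ .
\]
Since $k/h\leq2nN_*$, we have $\|\varphi_\omega\|_{H^s}\lesssim\eta$. The
power series for sine and cosine in the algebra $H^s$ give
$\|f^\omega-f^\circ\|_{H^s}\lesssim\eta$. For small $\eta$, these parameters
lie in $\Theta^\circ$ and $|\varphi_\omega|\leq\pi/4$.

Write $\delta=\varphi_\omega-\varphi_{\omega'}$, so that
$f^\omega=R(\delta)f^{\omega'}$. If only coordinate $k$ differs, then
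$\delta(x_j)=\pm2\eta a_k\cos\{2\pi k(T+\xi_j)\}$. Its conditional mean
$\bar\delta$ given $T$ does not depend on $j$, and its conditional variance
is at most $4\eta^2a_k^2\lambda_k$. Taking $O_T=R(\bar\delta)$ in
\eqref{eq:KL} bounds the divergence by a constant times
$md\eta^2a_k^2\lambda_k\leq\eta^2$.

For any $\omega,\omega'$ and any constant $Q$, the matrix
$R(\varphi_\omega)-QR(\varphi_{\omega'})$ has period $h$. By
\eqref{eq:average} and \eqref{eq:gram},
\begin{equation}
\label{eq:rotsep}
\begin{split}
  \int\chi_1|f^\omega-Qf^{\omega'}|^2
  &\geq\frac\kappa2\int_0^1|R(\delta)-Q|^2\\
  &\geq\frac\kappa8\int_0^1\!\!\int_0^1
  |R\{\delta(x)\}-R\{\delta(y)\}|^2\,dx\,dy
  \gtrsim\int_0^1\delta^2 .
\end{split}
\end{equation}
The last step uses $|\delta(x)-\delta(y)|\leq\pi$ and $\int_0^1\delta=0$.
As $\int_0^1\delta^2=2\eta^2H(\omega,\omega')$, we obtain
$\operatorname{sep}(f^\omega,f^{\omega'})^2\gtrsim H(\omega,\omega')$.
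Lemma~\ref{lem:sep} and Assouad's method give the lower bound
$(nN_*)^{-2s}$.

\medskip\noindent\emph{Local bumps.}
Divide $B_1$ into $q'=q_0q$ equal cells, where $q_0$ is a fixed integer with
$q_0\geq2L\kappa^{-1/2}$. Fix a non-zero smooth function with compact
support in $(0,1)$ and integral zero. Let $w_k$ be its copy on cell $k$
under an affine change of the argument. Define $f^\omega$ by adding
$\eta(q')^{-s}\sum_k\omega_kw_k$ to $f_1^\circ$, and put
$a_k^2=(q')^{-2s-1}$. Again $\|f^\omega-f^\circ\|_{H^s}\lesssim\eta$. By
\eqref{eq:KL} with $O_T=I_K$, and since $p/h\leq2m$, neighbouring parameters
have divergence $\lesssim md\eta^2a_k^2\leq\eta^2$.

The difference $w=f_1^\omega-f_1^{\omega'}$ integrates to zero on each cell,
so its primitive has $L^2$ norm at most $\|w\|_2/q'$. Integration by parts
gives $|\int wf^{\omega'}|\leq L\|w\|_2/q'$. By Assumption~\ref{ass:rank},
the projection of $w$ onto the span of $f^{\omega'}$ therefore has norm at
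most $\|w\|_2/2$. Hence
$\operatorname{sep}(f^\omega,f^{\omega'})^2\geq3\|w\|_2^2/4
\gtrsim H(\omega,\omega')$. This gives the lower bound
$(q')^{-2s}\asymp(md)^{-2s/(2s+1)}$.

\medskip\noindent\emph{A change of scale.}
Let $f^\pm=(1\pm\eta d^{-1/2})f^\circ$. Revealing the rescaled random
effects $(1\pm\eta d^{-1/2})u_i$ shows that the divergence is
$\lesssim\eta^2$. The two covariances differ by $4\eta d^{-1/2}C_{f^\circ}$.
With the first inequality of Lemma~\ref{lem:sep}, this gives the lower bound
$d^{-1}$ for both losses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:traj}}

\begin{proof}
We begin with the upper bound. Since $d-1\geq d/2$, inequality
\eqref{eq:upper} holds for the estimates that omit subject $i$. Let $O$
attain the minimum there, and write $e=|\hat f_0-f_0|+|\hat f-Of|$. The
variable $(h/p)\sum_jZ_jY_j^2$ has mean
$\int(f_0^2+|f|^2)\,d\rho+nh\sigma^2$ and second moment $\lesssim1$. Thus
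\eqref{eq:sigma} and \eqref{eq:upper} give
$E(\hat\sigma^2-\sigma^2)^2\lesssim r$.

Formula \eqref{eq:oracle} is unchanged when $f$ is replaced by $Of$. All the
functions in it are bounded, and the true and fitted inverse covariance
matrices have operator norm at most $L$. Changing one factor at a time, and
using $\hat\Sigma^{-1}-\Sigma^{-1}
=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$, we find for an absolute
constant $c_0$ that
\[
  \{\hat\mu_i(t)-\mu_i^{\mathrm{or}}(t)\}^2\lesssim
  (1+n_i)^{c_0}(1+|Y_i|^2)
  \Bigl\{(\hat\sigma^2-\sigma^2)^2+e(t)^2+\sum_jZ_{ij}e(x_{ij})^2\Bigr\}.
\]
Condition on the other subjects, which fixes $e$ and $\hat\sigma^2$. Given
the design, the mean of $|Y_i|^2$ is $\lesssim n_i$. The count $n_i$ is
independent of the $x_{ij}$. Its moments are bounded in terms of $m_{\max}$,
also conditionally on any event $Z_{ij}=1$. The expected integral over
$\mathcal J$ is therefore
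$\lesssim(\hat\sigma^2-\sigma^2)^2+(1+p/h)\int e^2\,d\rho$. As
$p/h\leq2m_{\max}$, the upper bound follows.

For the lower bound, regard a predictor as an estimate, based on the other
subjects, of a function $\pi(\mathcal X,y,t)$. Here $\mathcal X$ denotes the
design variables of subject $i$, and $y$ its response vector. The target
$\pi_f$ is given by \eqref{eq:oracle}. Let $\Omega$ be the event
$1\leq n_i\leq2m_{\max}+1$, and define
\[
  \operatorname{dist}(\pi,\pi')^2=E_{\mathcal X}\Bigl\{1_\Omega
  \int_{|y|\leq1}\int_{\mathcal J}(\pi-\pi')^2\,dt\,dy\Bigr\}.
\]
On $\Omega$, the conditional density of $Y_i$ is bounded below on the unit
ball, uniformly over $\Theta$. Hence the excess risk is
$\gtrsim E\operatorname{dist}(\pi,\pi_f)^2$, and this pseudometric does not
depend on the parameter.

For vectors $v,y_0$ of bounded dimension, symmetry gives
$\int_{|y|\leq1}\{(y-y_0)^\T v\}^2\,dy\gtrsim|v|^2$. Therefore, for $f,g$ in
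$\Theta^\circ$,
\begin{align*}
  \operatorname{dist}(\pi_f,\pi_g)^2
  &\gtrsim E\,1_\Omega\int_{\mathcal J}
  |\Sigma_f^{-1}F_f^\T f-\Sigma_g^{-1}F_g^\T g|^2\\
  &\geq E\,1_\Omega\int_{\mathcal J}|\Sigma_f^{-1}F_f^\T f^\perp|^2
  \gtrsim\int_{\mathcal J}(f^\perp)^\T E(1_\Omega F_fF_f^\T)f^\perp .
\end{align*}
The second step removes the projection onto the span of $g$, and the third
uses the boundedness of $\Sigma_f$ on $\Omega$. Markov's inequality gives
$\operatorname{pr}(\Omega\mid Z_{ij}=1)\geq1/2$, so
\[
  E(1_\Omega F_fF_f^\T)\succeq\frac p{2h}\int ff^\T\,d\rho
  \succeq\frac\kappa2I_K .
\]
We conclude that
\begin{equation}
\label{eq:predsep}
  \operatorname{dist}(\pi_f,\pi_g)\gtrsim\operatorname{sep}(f,g).
\end{equation}
Assouad's method now applies to the first two families in the proof of
Theorem~\ref{thm:pop}(ii), and gives the last two terms of $r$. The second
term is $\gtrsim d^{-1}$ because $m\leq m_{\max}$.
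\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
If every $\lambda_k$ is positive, then every $S_N$ is finite. Hence
$N_*\to\infty$ and $r\to0$. If $\lambda_k=0$, take
$f=R(\delta)f^\circ$ with $\delta(x)=\eta\cos(2\pi kx/h)$ and $\eta>0$
small. By Lemma~\ref{lem:invariance}, the distribution of the data is
unchanged. The calculation in \eqref{eq:rotsep} gives
$\operatorname{sep}(f,f^\circ)>0$. The covariances differ by
Lemma~\ref{lem:sep}, and the oracle predictors differ by
\eqref{eq:predsep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Multiplying $N$ by a positive integer $c$ multiplies $(nN)^{2s}S_N$ by at
least $c^{2s}$. It therefore suffices to find $S_N$ up to constant factors.

In (a), $N_*=1$ if $\tau=0$. Otherwise
$\lambda_k=1-\{\sin(\pi k\tau)/(\pi k\tau)\}^2\asymp\min(1,k^2\tau^2)$, so
$S_N\asymp N+\tau^{-2}$ and
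\[
  (nN_*)^{-2s}\asymp
  \min\bigl\{n^{-2s},\,(md\tau^2)^{-1}+(nmd)^{-2s/(2s+1)}\bigr\}.
\]
The last summand is absorbed by the second term of $r$. For any delay with
standard deviation at most $\tau$,
\[
  \lambda_k=E[1-\cos\{2\pi k(\xi-\xi')\}]\leq\min(1,4\pi^2k^2\tau^2),
\]
so $S_N\gtrsim N+\tau^{-2}$.

In (b), $\lambda_k=p_0(2-p_0)$ for every $k\geq1$. Thus $S_N\asymp N/p_0$,
which gives the stated rate.

In (c), $\lambda_k\asymp\|kz\|_{\mathbb Z}^2$. If $\mathcal N(t)$ counts the
integers $1\leq k\leq N$ with $\|kz\|_{\mathbb Z}\leq t$, then
$S_N\asymp\int_0^\infty t^{-3}\mathcal N(t)\,dt$. For $t\leq1$, partition
the torus $\mathbb R^\ell/\mathbb Z^\ell$ into $\lceil1/t\rceil^\ell$ equal
cubes. One cube contains at least $N(t/2)^\ell$ of the points $kz$,
$0\leq k\leq N$. Subtracting the point with the smallest index shows that
$\mathcal N(t)\geq N(t/2)^\ell-1$, for every $z$.

If $z$ is badly approximable, these points are separated by at least
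$cN^{-1/\ell}$, for some $c>0$. Then $\mathcal N(t)=0$ for
$t<cN^{-1/\ell}$, and a volume comparison gives
$\mathcal N(t)\lesssim N\min(t^\ell,1)$ otherwise. Together with
$S_N\geq N$, these bounds give
\[
  S_N\asymp N+N\int_{N^{-1/\ell}}^1t^{\ell-3}\,dt,
\]
where the lower bound holds for every $z$. This is of order $N^2$,
$N\log(2N)$ and $N$ for $\ell=1$, $\ell=2$ and $\ell\geq3$, respectively.
Solving $N^{2s}S_N\asymp d$ completes the proof.
\end{proof}

\end{document}
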